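# Near-Tight Lower Bounds for Common Descent in Multi-Objective Bi-Level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of improving all $m$ objectives of a Multi-Objective Bi-Level Optimization (MOBLO) problem at once. Hypergradient methods pay for one lower-level solve per objective. The FORUM method of Ye et al. has an iteration cost in which $m$ and the number of lower-level steps are added instead. We show that such an additive cost cannot guarantee common descent.

Let the lower level be strongly convex with condition number $\kappa$, and let the current point have Pareto stationarity gap at least $\epsilon$. Take $m\ge2$, $\kappa$ above an absolute constant, $\epsilon$ below one, and unrestricted dimensions. Then every randomized algorithm needs $\Omega(\sqrt\kappa\min\{m,\epsilon^{-2/3}\})$ lower-level gradients or Hessian-vector products in the worst case to find one common descent direction. This is optimal up to logarithmic factors. When $\epsilon\le(Cm)^{-18}$ for an absolute constant $C$, the complexity is $\Theta(m\sqrt\kappa\log(1/\epsilon))$. The lower bounds hold for quadratic lower levels and publicly known upper-level objectives. The main tool is a simulation theorem for Schur complements of random matrices.

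## 1 Introduction

A MOBLO problem has the form

$$\min_{\alpha\in\mathbb R^n,\ \omega\in\mathbb R^p}\big(F_1(\alpha,\omega),\dots,F_m(\alpha,\omega)\big)\quad\text{s.t.}\quad \omega=\omega^*(\alpha):=\arg\min_{\omega'}f(\alpha,\omega'),\tag{1}$$

where the $F_i$ are the Upper-Level (UL) objectives and the Lower-Level (LL) objective $f$ is strongly convex in $\omega$. Write $\varphi_i(\alpha)=F_i(\alpha,\omega^*(\alpha))$. A *common descent direction* at $\alpha_0$ is a vector $d$ with $\langle\nabla\varphi_i(\alpha_0),d\rangle<0$ for every $i$. Finding one is the basic step of multi-gradient methods [4].

MOML [2] and MoCo [3] approximate all $m$ hypergradients $\nabla\varphi_i$. With $T$ LL steps, they use on the order of $mT$ LL derivative evaluations per iteration. Ye et al. [1] proposed FORUM, which uses $m$ UL gradients and only $T+2$ LL gradients. Their guarantee concerns an approximate KKT condition. It does not say that a step improves every $\varphi_i$.

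It is natural to ask whether a better method could keep the additive cost and also guarantee common descent. The output is a single vector, and one linear solve evaluates all $m$ directional derivatives along it. So the cost of computing $m$ hypergradients does not settle the question. An algorithm could also stop solves early, share work between them, or change the weights during a solve.

We show that none of these devices removes the product in the worst case. Table 1 compares our results with earlier bounds.

**Table 1.** Query bounds. The first two rows concern related matrix-vector problems. The last three count LL queries for common descent, with $m\ge2$, $\kappa\ge\kappa_0$ and $\epsilon\le\epsilon_0$.

| Source | Problem | Bound |
|---|---|---|
| [14] | one positive definite system | $\Omega(\sqrt\kappa\log(1/\epsilon))$ |
| [7], [8] | ball–simplex game, large dimensions | $\tilde\Omega(\epsilon^{-2/3})$ |
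| Chebyshev iteration and [6] | common descent | $\tilde O(\sqrt\kappa\min\{m,\epsilon^{-2/3}\})$ |
| Theorem 2(a) | common descent, $\epsilon\le(Cm)^{-18}$ | $\Theta(m\sqrt\kappa\log(1/\epsilon))$ |
| Theorem 2(b) | common descent | $\Omega(\sqrt\kappa\min\{m,\epsilon^{-2/3}\})$ |

We make three contributions.

- We prove a simulation theorem. Any symmetric matrix sufficiently close to the identity can be hidden as the Schur complement of a random Hessian, so that each product with it effectively costs a full LL solve.
- We determine the randomized LL query complexity of common descent in the range of Table 1. The answer is tight up to constants for small gaps and up to logarithms otherwise.
- We transfer the lower bounds to the function class of [1], and the small-gap bound to its multi-task learning formulation with at least three tasks.

## 2 Related Works

**Multi-Objective Optimization.** MGDA [4] obtains a common descent direction from the minimum-norm point in the convex hull of the gradients. Sampaio [5] derives lower bounds for Pareto stationarity from single-objective instances. Given products with the Jacobian and its transpose, common descent is a ball–simplex game. Karmarkar, O'Carroll and Sidford [6] solve such games with $\tilde O(\epsilon^{-2/3})$ products. Kornowski and Shamir [7] give a nearly matching deterministic lower bound, and Wu and Fang [8] give a randomized one. In MOBLO an algorithm can look inside the solve that produces a Jacobian product, so these bounds cannot simply be multiplied by the cost of a solve.

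**Bi-Level Optimization.** Ji [9] and Chen, Ji and Zhang [10] prove condition-number lower bounds for finding stationary points with one UL objective. They place long LL chains between UL coordinates. Those bounds do not involve $m$, and they concern a whole optimization run, whereas ours concern one direction.

**Multi-Objective Bi-Level Optimization.** The methods in [2, 3, 12] estimate one hypergradient per objective. FORUM [1] avoids this by extending the value-function method BOME [11]. We know of no earlier lower bound for common descent in which $m$ multiplies $\sqrt\kappa$.

**Matrix-Vector Complexity.** We build on the observation of Braverman, Hazan, Simchowitz and Woodworth [13] that adaptive queries to a Wishart matrix leave a smaller Wishart matrix unexplored. We also use their idea that its least eigenvalue remains undetermined. Dereziński, Epperly and Meyer [14] prove the sharp randomized bound for one linear system.

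Product lower bounds are known when the output is a whole subspace [15, 16]. In particular, [16] uses the spectral gap of a rectangular Gaussian matrix, as does our proof of Theorem 2(b). Our simulation theorem is modeled on lifting theorems in communication complexity [17], where the simulator makes a query only when too much information has accumulated.

## 3 The Masked Schur Complement Construction

Section 3.1 turns common descent into a matrix-vector problem. Section 3.2 introduces the random Hessian and its simulator. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. A *Gaussian matrix* has independent $N(0,1)$ entries, and $\|\cdot\|$ is the Euclidean or operator norm.

### 3.1 Reformulation of Common Descent

An algorithm receives a feasible point $z_0=(\alpha_0,\omega^*(\alpha_0))$ and has free access to the $F_i$. An *LL query* returns either $(f(z),\nabla f(z))$ or one product $\nabla^2f(z)v$, for $z$ and $v$ of the algorithm's choice. Algorithms are measurable, and may be adaptive and randomized with unlimited computation.

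Put $H=\nabla^2_{\omega\omega}f(z_0)$ and $B=-\nabla^2_{\omega\alpha}f(z_0)$. The hypergradients at $\alpha_0$ are

$$g_i=\nabla_\alpha F_i(z_0)+B^\top H^{-1}\nabla_\omega F_i(z_0).\tag{2}$$

By the minimax theorem, the Pareto stationarity gap satisfies

$$\mathrm{gap}:=\min_{\lambda\in\Delta^{m-1}}\Big\|\sum_i\lambda_ig_i\Big\|=\max_{\|d\|\le1}\min_i\langle-g_i,d\rangle.\tag{3}$$

All our hard instances have $z_0=0$, linear $F_i$, and

$$f(\alpha,\omega)=\tfrac12\omega^\top H\omega-\omega^\top B\alpha.\tag{4}$$

Only $H$ is hidden, so one product with $H$ answers any LL query. The functions $\varphi_i$ are linear.

### 3.2 Masking and Simulation

Fix integers $s\ge1$ and $\ell\ge16$, and a small $\tau>0$. Set $k=\lceil\tau^{-1/4}\rceil$ and $D=\ell k$. Let $\mathcal W_j$ be the law of $\Gamma\Gamma^\top/k$ for a $j\times(j+k+1)$ Gaussian matrix $\Gamma$.

Draw $S\sim\mathcal W_D$, and let $E$ consist of the first $s$ columns of $I_D$. For a symmetric $s\times s$ matrix $M$ with $\|M-I\|\le\tau$, define

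$$H_M=\begin{pmatrix}M+P_0&\sqrt\ell\,E^\top\\ \sqrt\ell\,E&\ell S\end{pmatrix},\qquad P_0=E^\top S^{-1}E.\tag{5}$$

The Schur complement of the lower block is exactly $M$. In the upper block, $M$ is masked by the random matrix $P_0$.

We reveal $J_0=M+P_0$ for free. A product with $H_M$ then needs one product with $S$. We may assume that the queries $y_0,y_1,\dots$ to $S$ are orthonormal. Starting from $S_0=S$ and $R_0=E$, put $h_t=S_ty_t$, $a_t=y_t^\top h_t$, and

$$S_{t+1}=S_t-\frac{h_th_t^\top}{a_t},\qquad R_{t+1}=R_t-\frac{h_ty_t^\top R_t}{a_t},\qquad J_{t+1}=J_t-\frac{R_t^\top y_ty_t^\top R_t}{a_t}.\tag{6}$$

We regard $S_t$ as an operator on $\{y_0,\dots,y_{t-1}\}^\perp$, which contains the columns of $R_t$. Given the past, $Sy_t$ and $h_t$ determine each other. We therefore take $(J_0,h_0,h_1,\dots)$ as the transcript. Block inversion gives

$$J_t=M+P_t,\qquad P_t=R_t^\top S_t^{-1}R_t.\tag{7}$$

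The transcript determines $J_t$ and $\Psi_t=R_t^\top R_t$. We will show that $\Psi_t$ is comparable to the remaining mask $P_t$. The simulator queries $M$ only in directions where this mask has become small.

Write $\mathcal W(R,P)$ for the Wishart law conditioned on $R^\top S^{-1}R=P$. Appendix A.1 defines it explicitly.

> **Algorithm 1: The Simulator**
>
> **Require:** an algorithm $\mathcal A$ that makes $N$ queries, and access to products with $M$.
>
> 1. Draw $S\sim\mathcal W_D$ and give $J_0=I+E^\top S^{-1}E$ to $\mathcal A$. Set $R_0=E$ and $\Pi=I_s$.
> 2. For $t=0,\dots,N-1$:
>    - While $\|\Pi\Psi_t^{-1}\Pi\|>\tau^{-1/2}$, take a top unit eigenvector $v$ of this matrix, query $Mv$, and replace $\Pi$ by $\Pi-vv^\top$.
>    - Set $\Pi_t=\Pi$ and $\hat M_t=M-\Pi_t(M-I)\Pi_t$.
>    - Receive $y_t$, draw a fresh $S_t\sim\mathcal W(R_t,J_t-\hat M_t)$, and answer $h_t=S_ty_t$.
>    - Compute $R_{t+1}$ and $J_{t+1}$ by (6).
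> 3. Return the output of $\mathcal A$.

Since $M$ is symmetric, the products already made determine $\hat M_t$. The simulator stops with an arbitrary output if $J_t-\hat M_t$ is not positive definite, or if it would exceed the budget in Theorem 1.

## 4 Analysis

We first state the guarantee for the simulator and then the complexity of common descent.

### 4.1 Simulation Analysis

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold for integers $s\ge1$, $\ell\ge16$ and $0<\tau\le(C_0s)^{-16}$.*

*(a) With probability at least $0.99$ over $S$, we have $C^{-1}I\preceq H_M\preceq C\ell^2I$ for all symmetric $M$ with $\|M-I\|\le\tau$.*

*(b) For every algorithm $\mathcal A$ that makes $N$ products with $H_M$, there is a randomized algorithm that makes at most*

$$\frac{32N}{\ell\log(1/\tau)}$$

*products with $M$ and has the following property. For every symmetric $M$ with $\|M-I\|\le\tau$, its output law is within total variation distance $1/20$ of the output law of $\mathcal A$, averaged over $S$.*

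Appendix B.2 contains the proof. By part (a), $\ell$ plays the role of $\sqrt\kappa$. Part (b) does not depend on the task that $\mathcal A$ solves. It therefore multiplies randomized lower bounds for problems about $M$ by the cost of a solve.

### 4.2 Complexity Analysis

We use one assumption for each level.

**Assumption 1.** The function $f$ is twice continuously differentiable, with $I\preceq\nabla^2_{\omega\omega}f\preceq\kappa I$ and $\|\nabla^2_{\omega\alpha}f\|\le1$.

**Assumption 2.** Each $F_i$ is continuously differentiable with $\|\nabla F_i\|\le1$, and the gap (3) at $z_0$ is at least $\epsilon$.

Let $\mathcal N(m,\kappa,\epsilon)$ be the least budget of LL queries with which some algorithm finds a common descent direction with probability at least $2/3$. The algorithm must do so on every instance satisfying these assumptions, in all dimensions $n$ and $p$.

**Theorem 2.** *There are absolute constants $\kappa_0,\epsilon_0,c,C>0$ such that the following hold for $m\ge2$, $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$.*

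*(a) If $\epsilon\le(Cm)^{-18}$, then*

$$\mathcal N(m,\kappa,\epsilon)=\Theta\big(m\sqrt\kappa\log(1/\epsilon)\big).$$

*(b) In all cases,*

$$c\sqrt\kappa\min\{m,\epsilon^{-2/3}\}\le\mathcal N(m,\kappa,\epsilon)\le C\sqrt\kappa\min\{m,\epsilon^{-2/3}\}\log^C(m/\epsilon).$$

*Both lower bounds hold for instances of the form (4) with $n\le m$, known $B$, and known linear $F_i$.*

The lower bounds are proved in Appendices B.3 and B.4. The upper bounds combine known tools and are derived in Appendix A.2. They use Hessian-vector products, which on quadratic instances are differences of gradients. We have not optimized the exponent $18$.

For small gaps, computing all $m$ hypergradients separately is thus optimal up to a constant factor, even though only one direction is requested.

## 5 Applications

### 5.1 First-Order Multi-Gradient Methods

Ye et al. [1] assume that the $F_i$ are bounded with bounded Lipschitz gradients, and that $\nabla f$ is Lipschitz.

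**Corollary 1.** *The lower bounds of Theorem 2, in their stated ranges, remain valid under these additional assumptions. They also hold there for the task of returning any $\alpha$ with $\varphi_i(\alpha)<\varphi_i(\alpha_0)$ for all $i$.*

*Proof.* Replace each linear $F_i$ by $\tanh F_i$. This function is bounded and has a bounded Lipschitz gradient. The replacement preserves the hypergradients at $0$ and the sign of each $\varphi_i$. So $\alpha$ improves every objective exactly when it is a common descent direction at $0$. The gradient of (4) is $(\kappa+1)$-Lipschitz. ∎

A method with FORUM's cost makes $K(T+2)$ LL queries in $K$ iterations. In the range of Theorem 2(a), if $T=O(\sqrt\kappa\log(1/\epsilon))$, such a method needs $K=\Omega(m)$ iterations before it can guarantee that its output improves every objective. This is consistent with the KKT guarantee in [1], which does not require any improvement over the starting point.

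### 5.2 Multi-Task Learning

In the multi-task formulation of [1], $\alpha\in\Delta^{m-1}$ weights $m$ training losses, and the UL objectives are validation losses that depend only on $\omega$.

**Corollary 2.** *Let $m\ge3$, and let $\kappa$ and $\epsilon$ be as in Theorem 2(a). Consider tasks with linear validation losses and quadratic training losses that share a Hessian of condition number at most $\kappa$. Suppose the gap at equal weights, taken along the simplex, is at least $\epsilon$. Finding weights that strictly beat equal weighting on every task, with probability $2/3$, takes $\Omega(m\sqrt\kappa\log(1/\epsilon))$ queries in the worst case. This holds even if a query returns all $m$ training gradients at a point.*

*Proof.* The instance of Appendix B.3 has $n=\lfloor m/2\rfloor+1\le m-1$, and its $F_i$ depend only on $\omega$. Choose $O\in\mathbb R^{n\times m}$ with orthonormal rows orthogonal to the all-ones vector. Give task $i$ the training loss $f(Oe_i,\omega)$ and the validation loss $F_i$.

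The weighted training loss is $f(O\alpha,\omega)$, and the gap is unchanged. The weights $\alpha$ beat equal weighting exactly when $O\alpha$ is a common descent direction. One product with $H$ yields all training gradients. ∎

## 6 Conclusion

For $m\ge2$, large $\kappa$ and small $\epsilon$, we determined the LL query complexity of common descent in MOBLO up to logarithms, and up to constants when $\epsilon\le(Cm)^{-18}$. In the worst case, the cost of a solve is multiplied by $\min\{m,\epsilon^{-2/3}\}$. The additive iteration cost of FORUM therefore cannot be combined with a guarantee of common descent at every iteration.

Two questions remain. One is the exact logarithmic factor for larger gaps. The other is how much of the cost can be amortized over many iterations, since our bounds concern a single improvement.

# Appendix

## A Additional Materials

### A.1 Gaussian and Wishart Matrices

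Let $G$ be an $a\times b$ Gaussian matrix. We use the following facts.

**(F1)** [18] If $a\le b$, then with probability at least $1-2e^{-t^2/2}$ all singular values of $G$ are within $\sqrt a+t$ of $\sqrt b$.

**(F2)** [19, Propositions 10.1 and 10.2] For fixed $A$, $\mathbb E\|GA\|\le\sqrt a\|A\|+\|A\|_F$. If $a\ge2$ and $b-a\ge2$, then

$$\mathbb E\|G^\dagger\|\le\frac{e\sqrt b}{b-a},\qquad \mathbb E\|G^\dagger\|_F^2=\frac a{b-a-1}.$$

**(F3)** For $a=b=j$, let $\mu_j(\delta)=\Pr[\sigma_{\min}(G)\le\delta]$. Edelman's exact density [20] gives

$$\lim_{\delta\downarrow0}\mu_j(\delta)/\delta=\mathbb E\chi_j\in\big[\sqrt{2j/\pi},\sqrt j\big].$$

**(F4)** [21, Theorems 3.2.10 and 3.2.11] A Schur complement in a Wishart matrix is independent of the eliminated rows and columns. It is Wishart, with the degrees of freedom reduced by the number of eliminated rows.

We need two consequences of (F4). Let $S=\Gamma\Gamma^\top/k\sim\mathcal W_{D'}$, let $R\in\mathbb R^{D'\times s}$ have rank $s<D'$, and put $\Psi=R^\top R$.

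First, $P=R^\top S^{-1}R$ has an inverse Wishart density $\pi(P;\Psi)$ that does not depend on $D'$:

$$2\log\pi(P;\Psi)=c_{k,s}+(k+s+1)\log\det\Psi-(k+2s+2)\log\det P-k\operatorname{tr}(\Psi P^{-1}).\tag{8}$$

We extend $\pi$ continuously by zero outside the positive definite cone. Define

$$\Omega=P^{-1/2}\Psi P^{-1/2},\qquad \Phi(\Omega)=\operatorname{tr}\Omega-\log\det\Omega-s,\qquad \Lambda=\log\det\Psi-2\log\det P.$$

Then (8) becomes

$$2\log\pi(P;\Psi)=c'_{k,s}-k\Phi(\Omega)+(s+1)\Lambda.\tag{9}$$

Second, let $\Gamma_\perp$ be obtained by projecting the columns of $\Gamma$ onto $(\operatorname{range}R)^\perp$, and let $Q$ project onto the row space of $\Gamma_\perp$. Then

$$S=W+RP^{-1}R^\top,\qquad W=\Gamma Q\Gamma^\top/k,\tag{10}$$

and $W$ is independent of $P$. For every fixed $P\succ0$, we define $\mathcal W(R,P)$ as the law of $W+RP^{-1}R^\top$.

### A.2 Upper Bounds in Theorem 2

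Chebyshev approximation gives a polynomial $\psi$ of degree $O(\sqrt\kappa\log(1/\epsilon))$ with $|\psi(x)-1/x|\le\epsilon/100$ on $[1,\kappa]$. Replacing $H^{-1}$ by $\psi(H)$ in (2) gives vectors $\tilde g_i$ with $\|\tilde g_i-g_i\|\le\epsilon/100$. Let $\tilde G$ have rows $\tilde g_i^\top$. An exact product with $\tilde G$ or $\tilde G^\top$ costs $O(\sqrt\kappa\log(1/\epsilon))$ LL queries.

With $m$ products we obtain every $\tilde g_i$. Let $\bar g$ be the minimum-norm point of their convex hull. Then $\|\bar g\|\ge0.99\epsilon$, and $d=-\bar g/\|\bar g\|$ satisfies $\langle g_i,d\rangle\le-0.98\epsilon$ for all $i$. This gives the bound $O(m\sqrt\kappa\log(1/\epsilon))$.

For the other bound, let $\Theta$ be an $n\times n'$ Gaussian matrix divided by $\sqrt{n'}$, where $n'=\lceil Cm\rceil$. By (F1), with probability at least $2/3$,

$$\tfrac12\|g\|\le\|\Theta^\top g\|\le2\|g\|\quad\text{on the span of all }g_i\text{ and }\tilde g_i.$$

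The rows of $\tilde G\Theta$ then have norm at most $5$, and their convex hull is at distance at least $0.49\epsilon$ from the origin.

Theorem 1.2 of [6] applies to any matrix $A$ with rows of norm at most $1$. It finds a $\delta$-minimizer of $\max_i(Ax)_i$ over $\|x\|\le1$ using $\delta^{-2/3}$ products with $A$ and $A^\top$, up to polylogarithmic factors in the dimensions and $1/\delta$. Applied to $\tilde G\Theta/5$ with $\delta=\epsilon/20$, it returns $x$ with $\langle\tilde g_i,\Theta x\rangle\le-0.24\epsilon$ for all $i$. Hence $\langle g_i,\Theta x\rangle\le-0.22\epsilon$. ∎

### A.3 Normalization

Our constructions give $C^{-1}I\preceq H\preceq C\ell^2I$ with $C\ge1$. Replace $H$ by $CH$, and each linear $F_i(\alpha,\omega)$ by $F_i(\alpha/C,\omega)$. This divides every hypergradient by $C$ and preserves the common descent directions. Assumption 1 then holds with $\ell=\lfloor\sqrt\kappa/C\rfloor$, which is at least $16$ when $\kappa\ge\kappa_0$. We use this normalization in Appendices B.3 and B.4. Objectives may be repeated to bring their number up to $m$.

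## B Lower Bound Analysis

### B.1 Lemmas

The first lemma says that it is hard to steer a Gaussian matrix into a narrow cone.

**Lemma 1.** *Let $X$ be a $j\times j$ Gaussian matrix and let $\mathcal C\ne\{0\}$ be a fixed closed cone. Suppose an algorithm makes at most $j/2-1$ products with $X$ or $X^\top$ and outputs $w$. Then, for $g\sim N(0,I_j)$,*

$$\Pr[Xw\in\mathcal C\setminus\{0\}]\le2\Pr[g^\perp\cap\mathcal C\ne\{0\}].$$

*Proof.* Fix the random seed and append the query $Xw$. There are now at most $t=\lfloor j/2\rfloor$ queries. Let $V$ be the span of the queries to $X$, and $U_0$ the span of the queries to $X^\top$. Write $\Pi_V$ for the orthogonal projection onto $V$. By rotation invariance and induction on the queries, the block $\Pi_{U_0^\perp}X\Pi_{V^\perp}$ is Gaussian given the transcript, and the other blocks are determined.

Using the transcript, choose a $t$-dimensional space $U\supseteq U_0+XV$, and condition further on $\Pi_UX$. The block $\Pi_{U^\perp}X=\Pi_{U^\perp}X\Pi_{V^\perp}$ is still Gaussian. Choose a subspace $V'\subseteq\ker(\Pi_UX)$ of dimension $j-t$. On $V'$, the matrix $X$ acts as the contraction $\Pi_{V^\perp}$ followed by this Gaussian block.

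If the contraction is not injective on $V'$, then $X$ is singular. Otherwise, $\sigma_{\min}(X)$ is at most the least singular value of the square Gaussian map from $\Pi_{V^\perp}V'$ to $U^\perp$. In either case,

$$\Pr[\sigma_{\min}(X)\le\delta\mid\text{transcript}]\ge\mu_{j-t}(\delta).\tag{11}$$

Let $\mathcal E_\rho$ be the event that $Xw\in\mathcal C\setminus\{0\}$ and $\|w\|\le\rho\|Xw\|$. It is determined by the transcript. Let $y$ be a left singular vector for $\sigma_{\min}(X)$, with a random sign. It is uniform on the sphere and independent of $\sigma_{\min}(X)$. Put

$$\beta(y)=\min\{|y^\top x|:x\in\mathcal C,\ \|x\|=1\}.$$

On $\mathcal E_\rho\cap\{\sigma_{\min}(X)\le\delta\}$ we have $|y^\top Xw|\le\delta\rho\|Xw\|$, so $\beta(y)\le\delta\rho$. With (11), this gives

$$\Pr[\mathcal E_\rho]\,\mu_{j-t}(\delta)\le\mu_j(\delta)\Pr[\beta(y)\le\delta\rho].$$

Let $\delta\downarrow0$. By (F3), $\Pr[\mathcal E_\rho]\le\sqrt\pi\Pr[\beta(y)=0]$. Now let $\rho\to\infty$. ∎

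The next two lemmas describe one step of (6) in dimension $D'$, for a fixed unit query $y$. Primes on $S,R,P,\Psi,\Lambda$ denote the updated quantities. In particular, $P'=P-R^\top yy^\top R/a$. Let $\varpi$ be the density of $h=Sy$ under the unconditioned law $\mathcal W_{D'}$.

**Lemma 2.** *Let $P\succ0$ and $S\sim\mathcal W(R,P)$. Then $R'$ has rank $s$ almost surely, and $h$ has density*

$$\varpi(h)\,\frac{\pi(P';\Psi')}{\pi(P;\Psi)}.$$

*Given $h$, the matrix $S'$ has law $\mathcal W(R',P')$.*

*Proof.* Since $R'=(I-hy^\top/a)R$, its rank drops only if $h\in\operatorname{range}R$. By (10), the component of $h$ orthogonal to this range has the same law as in the unconditioned case. It is therefore nonzero almost surely.

Under $\mathcal W_{D'}$, fact (F4) shows that $S'\sim\mathcal W_{D'-1}$ is independent of $h$. Also $P'=R'^\top S'^{-1}R'$. Hence $(h,P)$ has density $\varpi(h)\pi(P';\Psi')$, and given this pair, $S'$ has law $\mathcal W(R',P')$. Bayes' rule proves the lemma for almost every $P$.

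To reach every $P$, integrate both descriptions of the law of $(h,S')$ against a continuous function with compact support in $\{a>0,\ h\notin\operatorname{range}R,\ S'\succ0\}$. By (8), (10) and dominated convergence, both integrals are continuous in $P$. So they agree for every $P\succ0$. ∎

**Lemma 3.** *In the setting of Lemma 2, suppose $3D/4\le D'\le D$ and $s+6\le k$. Put $b=y^\top Wy=a-y^\top RP^{-1}R^\top y$. Then:*

*(a) $\mathbb E\,e^{(\Lambda'-\Lambda)/2}\le1+4/\ell$;*

*(b) $\Pr[b<2]\le e^{-D/32}$;*

*(c) if $b\ge2$ and $\|\Omega\|\le2$, then $P'\succeq P/2$.*

*Proof.* The matrix $P^{-1/2}P'P^{-1/2}$ has eigenvalues $1,\dots,1,b/a$. Since $a-b\le\|RP^{-1}R^\top\|=\|\Omega\|$, part (c) follows. We also get $\det P'/\det P=b/a$.

Let $\theta$ be the angle between $y$ and $\operatorname{range}R$, and let $h_\perp$ be the component of $h$ orthogonal to that range. The ratio $\det\Psi'/\det\Psi$ is unchanged when $R$ is multiplied on the right by an invertible matrix. To compute it, we may therefore assume that $R$ has columns $e_1,\dots,e_s$ and that $R^\top y=(\cos\theta)e_1$.

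Then $R'$ has columns $e_1-(\cos\theta)h/a,\ e_2,\dots,e_s$. Using $a=(\cos\theta)\,e_1^\top h+y^\top h_\perp$, we obtain

$$\frac{\det\Psi'}{\det\Psi}=\frac{\zeta}{a^2},\qquad \zeta=(y^\top h_\perp)^2+\cos^2\theta\,\|h_\perp\|^2.$$

Consequently,

$$e^{(\Lambda'-\Lambda)/2}=\sqrt\zeta/b.\tag{12}$$

By (10), both $\zeta$ and $b$ depend only on $W$. We may therefore compute their moments under the unconditioned law.

Put $\nu=D'+k+1$ and $j=D'-s$, and note that $j-4\ge D/2$. The vector $kh=\Gamma\Gamma^\top y$ has second moment matrix $\nu(\nu+1)yy^\top+\nu I$. Hence

$$k^2\,\mathbb E\zeta=\nu(\nu+2)\sin^2\theta+\nu j\cos^2\theta\le(\nu+1)^2.$$

Next, $kb=\|Q\Gamma^\top y\|^2$. Conditioning on $\Gamma_\perp$ shows that it has the law of $\|(\cos\theta)g+(\sin\theta)\rho e_1\|^2$, where $g\sim N(0,I_j)$ and $\rho\sim\chi_\nu$ are independent. This law is stochastically increasing in $\rho$. If $\rho$ had law $\chi_j$, it would be exactly $\chi_j^2$. So $kb$ stochastically dominates $\chi_j^2$.

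It follows that $\mathbb E(kb)^{-2}\le(j-4)^{-2}$. By (12) and the Cauchy–Schwarz inequality,

$$\mathbb E\,e^{(\Lambda'-\Lambda)/2}\le\frac{\nu+1}{j-4}=1+\frac{k+s+6}{j-4}\le1+\frac4\ell.$$

Finally, $\Pr[\chi_j^2\le j/2]\le e^{-j/16}$ and $j/(2k)\ge2$, which proves (b). ∎

### B.2 Proof of Theorem 1

Put $L=\log(1/\tau)$. The hypothesis on $\tau$ gives

$$\frac{s^3L}{k}\le\frac6{C_0^3},\qquad ks^2\sqrt\tau\le\frac2{C_0^2},\qquad L\ge16\log C_0.\tag{13}$$

We take $C_0$ large. By (F4), $kP_0^{-1}$ is an $s\times s$ Wishart matrix with $k+s+1$ degrees of freedom. By (F1), with probability at least $0.995$,

$$\|P_0^{-1}-I\|\le C\sqrt{s/k}\le\frac1{2s}.\tag{14}$$

**Part (a).** By (F2) and Markov's inequality, $cI\preceq\ell S\preceq C\ell^2I$ with probability at least $0.995$. The quadratic form of $H_M$ at $(x,y)$ equals

$$x^\top Mx+\big\|\sqrt\ell\,S^{1/2}y+S^{-1/2}Ex\big\|^2.$$

Under (14), $\|S^{-1/2}Ex\|^2\le2\|x\|^2$. So this form is within constant factors of $\|x\|^2+\ell y^\top Sy$, which proves (a).

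**Part (b).** If $32N/(\ell L)\ge s$, we read all of $M$ and run $\mathcal A$ exactly. So assume $1\le N<s\ell L/32$. Then $N\le D/4$ by (13). Fix the seed of $\mathcal A$, and pad its queries so that there are exactly $N$ orthonormal ones. We analyze Algorithm 1 in four steps.

*Step 1: the true transcript.* For a symmetric matrix $M'$, let $\mathcal L_t(M')=\pi(J_t-M';\Psi_t)$. By Lemma 2 and induction, $S_t$ has law $\mathcal W(R_t,J_t-M)$ given the first $t$ answers and $J_0$. The full transcript has density

$$\mathsf p_M=\mathcal L_N(M)\prod_{t<N}\varpi_t(h_t),\tag{15}$$

where the factors $\varpi_t$ do not involve $M$.

Under this law, $\mathcal L_0(M)/\mathcal L_t(M)$ is a nonnegative supermartingale by Lemma 2. So is $e^{(\Lambda_t-\Lambda_0)/2}(1+4/\ell)^{-t}$, by Lemma 3(a). Call a transcript *good* if (14) holds and, at every step,

$$\mathcal L_t(M)\ge\frac{\mathcal L_0(M)}{200},\qquad \Lambda_t-\Lambda_0\le\frac{8N}\ell+11,\qquad b_t\ge2.\tag{16}$$

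By the maximal inequality, each of the first two conditions fails with probability at most $0.005$. By Lemma 3(b), the third fails with probability at most $De^{-D/32}\le0.005$. So the true transcript is good with probability at least $0.98$.

In the remaining steps we fix a good transcript. The projections $\Pi_t$ are functions of the transcript.

*Step 2: $\Psi_t$ tracks the mask.* Since $\Omega_0=P_0^{-1}$, (14) gives $k\Phi(\Omega_0)\le Cs^2$. By (9) and (16),

$$k\Phi(\Omega_t)\le k\Phi(\Omega_0)+(s+1)(8N/\ell+11)+11\le Cs^2L.$$

By (13), we may assume $s\Phi(\Omega_t)\le1/10$. Now $\Phi(\Omega_t)$ is the sum of $x-1-\log x$ over the eigenvalues $x$ of $\Omega_t$. So all eigenvalues lie in $[1/2,2]$, where $x-1-\log x\ge(\log x)^2/3$. Therefore

$$\tfrac12\Psi_t^{-1}\preceq P_t^{-1}\preceq2\Psi_t^{-1},\qquad |\log\det\Omega_t|\le1.\tag{17}$$

Since $\Lambda_0=2\log\det\Omega_0$, we also obtain

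$$\log\det P_N^{-1}=\Lambda_N-\log\det\Omega_N\le8N/\ell+14.\tag{18}$$

*Step 3: the simulator makes few queries.* Let $v_1,\dots,v_q$ be the vectors selected by the while loop when the budget is ignored. Put $U_i=\{v_1,\dots,v_i\}^\perp$. For $A\succ0$, write $A|_U$ for its compression to $U$. Then

$$\det(A|_{U_{i-1}})=\det(A|_{U_i})\cdot\min_{u\in U_i}(v_i+u)^\top A(v_i+u).$$

Take $A=P_N^{-1}$. If $v_i$ was selected at time $t$, then $A\succeq P_t^{-1}\succeq\Psi_t^{-1}/2$. Moreover, $v_i$ is an eigenvector of $\Psi_t^{-1}|_{U_{i-1}}$ with eigenvalue above $\tau^{-1/2}$. So the minimum is at least $\tau^{-1/2}/2$.

By (14), $\det(A|_{U_q})\ge\det(P_0^{-1}|_{U_q})\ge1/2$. Combining these bounds with (18) gives

$$q(L/2-\log2)\le8N/\ell+15.$$

We may assume $L\ge64$. Then either $q=0$ or $qL/4\le8N/\ell$. In both cases the budget is respected.

*Step 4: the simulated density.* Let $1\le t\le N$. Lemma 3(c), (17) and the stopping rule of the while loop give

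$$\|\Pi_{t-1}P_t^{-1}\Pi_{t-1}\|\le2\|\Pi_{t-1}P_{t-1}^{-1}\Pi_{t-1}\|\le4\tau^{-1/2}.$$

For $t<N$, the same bound holds for the smaller projection $\Pi_t$.

Let $(\hat M,\Pi)$ be $(\hat M_{t-1},\Pi_{t-1})$ or, if $t<N$, $(\hat M_t,\Pi_t)$. Then

$$J_t-\hat M=P_t^{1/2}(I+Z)P_t^{1/2},\qquad Z=P_t^{-1/2}\Pi(M-I)\Pi P_t^{-1/2},\qquad \|Z\|\le4\sqrt\tau.$$

Thus $J_t-\hat M\succ0$. Also $\hat M_0=I$, and $J_0-I\succ0$ by (14). So the simulator does not stop early on this transcript. Substituting into (8) and using $\operatorname{tr}\Omega_t\le2s$ gives

$$\left|\log\frac{\mathcal L_t(\hat M)}{\mathcal L_t(M)}\right|\le Cks\sqrt\tau.\tag{19}$$

By Lemma 2, the simulator produces this transcript with density

$$\hat{\mathsf p}=\mathcal L_0(\hat M_0)\prod_{t<N}\varpi_t(h_t)\frac{\mathcal L_{t+1}(\hat M_t)}{\mathcal L_t(\hat M_t)}.$$

Dividing by (15) gives

$$\frac{\hat{\mathsf p}}{\mathsf p_M}=\frac{\mathcal L_N(\hat M_{N-1})}{\mathcal L_N(M)}\prod_{t=1}^{N-1}\frac{\mathcal L_t(\hat M_{t-1})}{\mathcal L_t(\hat M_t)}.$$

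The matrix $\hat M_t$ changes at most $s$ times, so at most $s+1$ factors differ from $1$. By (19) and (13), the ratio is at least $\exp(-Cks^2\sqrt\tau)\ge0.98$.

Good transcripts have probability at least $0.98$. The total variation distance is therefore at most $1-0.98^2<1/20$. Averaging over the seed completes the proof. ∎

### B.3 Proof of the Lower Bound in Theorem 2(a)

**The instance.** Put

$$r=\lfloor m/2\rfloor+1,\qquad s=2r,\qquad \tau=\epsilon^{8/9},\qquad \gamma=\frac1{100r}.$$

Since $s\le2m$ and $\epsilon\le(Cm)^{-18}$, Theorem 1 applies when $C$ is large. Let $X$ be an $r\times r$ Gaussian matrix independent of $S$, and put $A=\tau X/(15\sqrt r)$. Let $M$ be the matrix of the quadratic form

$$\|u\|^2+\|v-Au\|^2,\qquad u,v\in\mathbb R^r.$$

By (F1), $\|X\|\le5\sqrt r$ with probability at least $0.999$. In that case $\|M-I\|\le\|A\|+\|A\|^2\le\tau$. A product with $M$ needs one product with $X$ and one with $X^\top$.

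For $\alpha\in\mathbb R^r$ and $\omega=(u,v,y)$, define

$$f(\alpha,\omega)=\tfrac12\omega^\top H_M\omega-\alpha^\top u,\qquad F_{i,\pm}(\omega)=\tfrac12(\pm v_i-\gamma v_1),\quad 2\le i\le r.$$

There are $2(r-1)\le m$ objectives. Since the Schur complement is $M$, the LL solution has $u=\alpha$ and $v=A\alpha$.

**The gap.** At $\alpha=X^{-1}e_1$, every $\varphi_{i,\pm}$ equals $-\gamma\tau/(30\sqrt r)$. The number $1/\|X^{-1}e_1\|$ is the distance from the first row of $X$ to the span of the others, so it has law $|N(0,1)|$. Hence $\|X^{-1}e_1\|\le100$ with probability at least $0.99$. By (3), the normalized instance then has gap at least

$$c\tau r^{-3/2}=c\,\epsilon^{-1/9}r^{-3/2}\,\epsilon\ge\epsilon,$$

provided the constant in $\epsilon\le(Cm)^{-18}$ is large. Together with Theorem 1(a), this shows that both assumptions and $\|X\|\le5\sqrt r$ hold with probability at least $0.97$.

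**The reduction.** Every common descent direction $d$ satisfies $Xd\in\mathcal C\setminus\{0\}$, where

$$\mathcal C=\{x:|x_i|\le\gamma x_1\text{ for }2\le i\le r\}.$$

The hyperplane $g^\perp$ meets $\mathcal C\setminus\{0\}$ only if $|g_1|\le\gamma\sum_{i\ge2}|g_i|$. This has probability at most $\gamma r=0.01$.

Suppose a correct algorithm uses $N<r\ell\log(1/\tau)/256$ queries. Its simulator from Theorem 1 uses $q<r/8$ products with $M$. These need $2q\le r/2-1$ products with $X$ or $X^\top$; for $r=2,3$ this holds because $q=0$.

The simulator outputs $d$ with $Xd\in\mathcal C\setminus\{0\}$ with probability at least $0.97\cdot\frac23-0.05>\frac12$. Lemma 1 bounds the same probability by $0.02$, a contradiction. Hence

$$\mathcal N(m,\kappa,\epsilon)\ge\frac{r\ell\log(1/\tau)}{256}\ge c\,m\sqrt\kappa\log(1/\epsilon).\qquad∎$$

### B.4 Proof of the Lower Bound in Theorem 2(b)

Here we apply Lemma 1 directly to a Gaussian matrix of size proportional to $r\sqrt\kappa$, using only $6r$ objectives.

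**The instance.** Let $\eta\in(0,1)$ be a small absolute constant, chosen below. Let $r\ge r_0$, where $r_0$ is a large constant depending on $\eta$. The constants $c$ and $C$ in the estimates below do not depend on $\eta$. In this subsection, put $D=\ell r$ and $\gamma=\eta/r$.

Let $X$ be a $D\times D$ Gaussian matrix, with first $r$ rows $X_1$ and remaining rows $X_2$. Let $X_3$ be an independent $r\times D$ Gaussian matrix. Define

$$Y=\frac1{\sqrt r}\begin{pmatrix}X_1\\X_3\end{pmatrix},\qquad Z=\frac{\sqrt D}{r}X_2.$$

For $\alpha\in\mathbb R^{r+1}$, let $\iota\alpha=(\alpha_1e_1,\alpha_2,\dots,\alpha_{r+1})\in\mathbb R^{2r}$, where $e_1\in\mathbb R^r$. For $\omega=(w,u)\in\mathbb R^D\times\mathbb R^{2r}$, set

$$f(\alpha,\omega)=\tfrac12\big(\|Zw\|^2+\|Yw-u\|^2+\|u\|^2\big)-u^\top\iota\alpha.$$

With $\xi=u-\iota\alpha$, the objectives are

$$\tfrac12(\pm\xi_i-\gamma\alpha_1)\quad(1\le i\le2r),\qquad \tfrac12(\pm\alpha_j/r-\alpha_1)\quad(2\le j\le r+1).$$

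Their gradients have norm at most $1$. The LL optimality conditions are $Yw-u=\xi$ and $Z^\top Zw+Y^\top\xi=0$. Since $Z$ has full row rank, the LL solution satisfies

$$Yw=\iota\alpha+2\xi,\qquad Zw=-(YZ^\dagger)^\top\xi.\tag{20}$$

**Conditioning.** By (F2), $\mathbb E\|Z^\dagger\|\le e$ and $\mathbb E\|Z^\dagger\|_F^2\le2r$. The matrices $Y$ and $Z$ are independent, so (F2) also gives $\mathbb E\|YZ^\dagger\|\le C$. The restriction of $\sqrt r\,Y$ to $\ker Z$ is a $2r\times r$ Gaussian matrix. By (F2), Markov's inequality and the law of $\|X^{-1}e_1\|$, the following hold together with probability at least $0.97$:

$$\|Z\|,\ \|Y\|\le C\ell,\qquad \|Z^\dagger\|,\ \|YZ^\dagger\|\le C,\qquad \sigma_{\min}(Y|_{\ker Z})\ge c,\qquad \|X_3X^{-1}e_1\|\le C\sqrt r.\tag{21}$$

Assume (21), and write $w=w_0+Z^\dagger Zw$ with $w_0\in\ker Z$. Then $\|w_0\|\le C\|Yw_0\|\le C(\|Yw\|+\|Zw\|)$. It follows that $C^{-1}I\preceq H\preceq C\ell^2I$.

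**The gap.** At $\alpha^\circ=(1,X_3X^{-1}e_1)$, the optimality conditions are satisfied by $w=\sqrt r\,X^{-1}e_1$ and $u=\iota\alpha^\circ$. So $\xi=0$ there. For $r\ge r_0$, all objectives are at most $-\gamma/2$ at this point, and $\|\alpha^\circ\|\le C\sqrt r$. By (3), the normalized gap is at least $c\eta r^{-3/2}$.

**The reduction.** Let $d$ be a common descent direction, and let $\omega^*=(w,u)$ and $\xi$ correspond to $\alpha=d$. Adding a pair of objectives shows that $d_1>0$, so we rescale to $d_1=1$. Then $\|\xi\|\le\sqrt{2r}\,\gamma$ and $\|d\|\le2r^{3/2}$.

Run $\lfloor D/10\rfloor$ conjugate gradient steps on $f(d,\cdot)$ from zero. Since $H$ has condition number $O(\ell^2)$, the resulting point $\hat\omega=(\hat w,\hat u)$ satisfies

$$\|\hat\omega-\omega^*\|_H\le Ce^{-cr}r^{3/2}\le\gamma$$

for $r\ge r_0$. Hence $\|Z(\hat w-w)\|\le\gamma$ and $\|Y(\hat w-w)\|\le2\gamma$. By (20) and (21),

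$$\frac{X\hat w}{\sqrt r}=(e_1+x',\,x''),\qquad \|x'\|\le\frac{C\eta}{\sqrt r},\qquad \|x''\|\le\frac{C\eta}{\sqrt D},\tag{22}$$

where $x'\in\mathbb R^r$ and $x''\in\mathbb R^{D-r}$.

For small $\eta$, the vectors allowed by (22) form a compact set that excludes $0$. Let $\mathcal C$ be the closed cone they generate. For $g=(g',g'')$, the hyperplane $g^\perp$ meets $\mathcal C\setminus\{0\}$ only if

$$|g_1|\le C\eta\left(\frac{\|g'\|}{\sqrt r}+\frac{\|g''\|}{\sqrt D}\right).$$

The bracket exceeds $200$ with probability at most $0.01$. So this event has probability at most $0.01+200C\eta$. We fix $\eta$ so that this is at most $0.02$.

Suppose $c\eta r^{-3/2}\ge\epsilon$, $6r\le m$, and a correct algorithm uses $N\le D/10$ queries. We draw $X_3$ ourselves, so a product with $H$ costs one product with $X$ and one with $X^\top$. Running the algorithm and then conjugate gradients uses at most $2D/5\le D/2-1$ products. It yields $X\hat w\in\mathcal C\setminus\{0\}$ with probability at least $0.97\cdot\frac23$. Lemma 1 bounds this probability by $0.04$, a contradiction. Hence $\mathcal N(m,\kappa,\epsilon)>\ell r/10$.

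**Choice of $r$.** Take

$$r=\min\big\{\lfloor m/6\rfloor,\ \lfloor(c\eta/\epsilon)^{2/3}\rfloor\big\}.$$

If $r\ge r_0$, the claimed bound follows. Otherwise $\min\{m,\epsilon^{-2/3}\}$ is bounded by an absolute constant. In that case, part (a) with two objectives gives $\mathcal N(m,\kappa,\epsilon)\ge c\sqrt\kappa$ for $\epsilon\le\epsilon_0$, which suffices. ∎
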